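\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\renewcommand{\P}{\mathbb P}
\newcommand{\Px}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\DIS}{{\rm DIS}}
\newcommand{\Log}{{\rm Log}}
\newcommand{\Ravg}{\bar R}

\begin{document}

\title{A Trichotomy of Optimal Rates for Tracking a Drifting Concept}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Trichotomy of Optimal Tracking Rates}
\institute{}
\maketitle

\begin{abstract}
We determine, for every concept class, how the optimal error of tracking a drifting target depends on the drift rate $\Delta$, when the instances come from a fixed unknown distribution. The known bound $O(\sqrt{d\Delta})$ for VC dimension $d$ had been matched only for particular classes. We show that exactly three rates occur. The optimal error is $\Theta(\Delta)$ if the Littlestone dimension is finite, $\Theta(\sqrt{\Delta})$ if only the VC dimension is finite, and $1/2$ otherwise. In the first case we also identify the exact leading constant of the long-run error. The same methods characterize the classes that can be tracked without regard to the order of the data, and those for which every consistent learner remains accurate when repeatedly retrained on its own labels.
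\end{abstract}

\section{Introduction}

A learner whose target changes over time must decide how much to trust old data. Helmbold and Long \cite{HL94} formalized this problem in a simple model. Instances are drawn independently from a fixed distribution, and each is labeled by the current member of a sequence of target concepts from a known class. Consecutive targets disagree with probability at most $\Delta$. The learner predicts each label before seeing it.

For a class of VC dimension $d$, Long \cite{Lon99} showed that error $O(\sqrt{d\Delta})$ is achievable, removing a logarithmic factor from the bound of \cite{HL94}. This is optimal for halfspaces, for rectangles, and for other classes containing a certain family of intervals \cite{HL94}. If the distribution of the instances may drift as well, there are lower bounds in terms of the VC dimension alone \cite{Bar92,BL97}; see \cite{MCDD26} for a recent account. Those constructions are not available when the distribution is fixed.

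These works leave open what the optimal rate is for an arbitrary class in the original model. Is $\sqrt{\Delta}$ always the right order? If it is not, which rates are possible, and what property of the class decides among them?

We answer these questions for all classes. The possible rates are $\Delta$, $\sqrt{\Delta}$, and constant. The linear rate holds exactly for the classes of finite Littlestone dimension, which are the classes learnable with a bounded number of mistakes against an adversary \cite{Lit88}. For these we prove that the optimal long-run error is $(\sigma+o(1))\Delta$, for an explicit parameter $\sigma$ of the class. The improvement is not only asymptotic. For instance, monotone conjunctions and parities on $n$ variables have optimal error $\Theta(\min\{n\Delta,1\})$ for every $\Delta$, where the general bound gives $O(\sqrt{n\Delta})$. The same pair of dimensions governs a trichotomy in transductive online learning \cite{HMS23}, a model with a fixed target and no distribution.

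The linear rate has a geometric explanation. The usual analysis bounds the displacement of the target after $m$ rounds by $m\Delta$. We show that, in a class of Littlestone dimension $L$, the displacement is at most $2^{O(L)}\Delta$ for every $m$ and every distribution. To obtain the exact constant, we show that a chain of targets can be replaced by one of bounded length, which the adversary can traverse before the learner sees an informative example.

We also give two further characterizations of finite Littlestone dimension. One concerns learners that ignore the order of their data, and the other concerns learners retrained on their own predictions. Finally, we show that the gap between $\Delta$ and $\sqrt{\Delta}$ depends on taking the worst case over distributions: under a single distribution, every intermediate exponent occurs.

\section{Definitions and Notation}
\label{sec:definitions}

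Let $\C$ be a class of measurable functions from an instance space $\X$ to $\{0,1\}$. To exclude trivial cases, we suppose $|\C| \geq 3$. We assume the measurability of the learning rules and suprema below, which is automatic if $\X$ is countable.

For a finite measure $\mu$ on $\X$, write $\rho_{\mu}(h,g) = \mu(x : h(x) \neq g(x))$. A \emph{$\Delta$-chain under $\mu$} is a sequence in $\C$ whose consecutive terms are within $\rho_{\mu}$-distance $\Delta$. A set $F \subseteq \C$ is \emph{$\Delta$-connected} if any two of its members are joined by a $\Delta$-chain in $F$. We write $\DIS(F)$ for the set of points on which some two members of $F$ disagree.

In the tracking problem with drift rate $\Delta \in (0,1]$, an adversary fixes a distribution $\Px$ and an infinite $\Delta$-chain $\mathbf{h} = (h_1,h_2,\ldots)$ under $\Px$. The instances $X_1,X_2,\ldots$ are independent with law $\Px$, and $Y_t = h_t(X_t)$. A possibly randomized algorithm $\mathcal A$ computes a prediction $\hat Y_t$ from $X_t$ and the earlier examples. It may depend on $\C$ and $\Delta$, but not on $\Px$ or $\mathbf{h}$. The optimal \emph{per-round error} and \emph{long-run error} are
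\begin{align*}
R(\Delta) &= \inf_{\mathcal A}\ \limsup_{T\to\infty}\ \sup_{\Px,\mathbf{h}}\ \P(\hat Y_T \neq Y_T),\\
\Ravg(\Delta) &= \inf_{\mathcal A}\ \sup_{\Px,\mathbf{h}}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^{T} \P(\hat Y_t \neq Y_t).
\end{align*}
Both are nondecreasing in $\Delta$. Also $\Ravg(\Delta) \leq R(\Delta) \leq 1/2$, the last inequality by random guessing.

Let $d$ be the VC dimension of $\C$ and $L$ its Littlestone dimension. The latter is the supremum of the depths of complete binary trees, with internal nodes labeled by instances and the two edges below each node labeled $0$ and $1$, in which every branch is consistent with a concept in $\C$. We have $1 \leq d \leq L$. We also write $\Log(x) = \max\{\ln x,1\}$.

We need two more parameters. The \emph{reach} of $\C$ is
\[
\lambda = \sup\{ \rho_{\mu}(g_0,g_n) : g_0,\ldots,g_n \text{ is a $1$-chain under a finite measure } \mu \}.
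\]
By rescaling, any two terms of a $\Delta$-chain are within distance $\lambda\Delta$. For a finitely supported distribution $\pi$ on $\C$, let
\[
q_{\pi}(x) = \min_{y\in\{0,1\}} \pi(h : h(x) = y), \qquad v_{\mu}(\pi) = \int q_{\pi}\, {\rm d}\mu .
\]
Thus $v_{\mu}(\pi)$ is the least expected distance from a fixed classifier to a concept drawn from $\pi$. The \emph{drift radius} of $\C$ is
\[
\sigma = \sup_{F,\mu,\pi} v_{\mu}(\pi),
\]
where $F \subseteq \C$ is finite, has $\DIS(F) \neq \X$, and is $1$-connected under the finite measure $\mu$, and $\pi$ is a distribution on $F$.

In both definitions we may take $\mu$ finitely supported. Indeed, finitely many concepts partition $\X$ into finitely many cells, and the mass of each cell can be moved to one of its points. Clearly $\sigma \leq \lambda$. Among any three concepts there are two that are not complementary, and a unit mass at a point where they differ shows that $\sigma \geq 1/2$ and $\lambda \geq 1$.

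\section{Background: Tracking and Combinatorial Dimensions}

\subsection{Upper Bounds}

The tracking algorithm of \cite{HL94} minimizes disagreements on the last $m$ examples, where $m$ balances an estimation error of roughly $d/m$ against a displacement of $m\Delta$. The best general guarantee is the following.

\begin{lemma}[\cite{Lon99}]
\label{lem:long}
If $d<\infty$, then $R(\Delta) \leq c\sqrt{d\Delta}$ for a universal constant $c$.
\end{lemma}

Better guarantees are known under further restrictions on the sequence of targets \cite{BBK00}. Mazzetto and Upfal \cite{MU23} give a particular oscillating sequence on which their adaptive algorithm has limiting excess error $O(\Delta)$. Our upper bounds hold for every $\Delta$-chain.

\subsection{Lower Bounds}

Helmbold and Long \cite{HL94} divide $[0,1]$ into $n$ equal segments and consider the class ${\rm BASIC}_n$ of sets that meet each segment in an initial interval. They show that $R(\Delta) = \Omega(\sqrt{n\Delta})$ when $n\Delta$ is small, and transfer this bound to classes in which ${\rm BASIC}_n$ embeds. Our square-root lower bound is a discrete form of the case $n=1$.

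\subsection{Standard Tools}

Suppose a classifier $f_S$ is assigned to every finite sequence $S$ of labeled examples. Call $S = ((x_1,y_1),\ldots,(x_i,y_i))$ a \emph{mistake sequence} if $f_{S_{j-1}}(x_j) \neq y_j$ for all $j \leq i$, where $S_{j-1}$ is the prefix of length $j-1$.

\begin{lemma}[\cite{Lit88}]
\label{lem:soa}
If $L<\infty$, there is an assignment $S \mapsto f_S$ for which every mistake sequence consistent with a concept in $\C$ has length at most $L$.
\end{lemma}

We fix such an assignment whenever $L<\infty$. The next result is due to Shelah \cite{She78}; see \cite[Theorem 3]{ALMM19} for a combinatorial proof.

\begin{lemma}
\label{lem:thresholds}
If $L=\infty$, then for every $k$ there are $x_0,\ldots,x_k \in \X$ and $g_0,\ldots,g_k \in \C$ with $g_j(x_i) = \ind[i \leq j]$ for all $i,j$.
\end{lemma}

The three parts of the following lemma can be found in \cite{VW96}, \cite{BEHW89}, and \cite{Hau95}, respectively.

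\begin{lemma}
\label{lem:vc}
Suppose $d<\infty$. Let $g\in\C$, and let $\Px_m$ be the empirical measure of $m$ independent draws from $\Px$. For a universal constant $c$, the following hold.
\begin{enumerate}
\item[(a)] $\E \sup_{h\in\C} |\rho_{\Px_m}(h,g) - \rho_{\Px}(h,g)| \leq c\sqrt{d/m}$.
\item[(b)] With probability at least $1-\delta$, every $h\in\C$ with $\rho_{\Px_m}(h,g)=0$ has $\rho_{\Px}(h,g) \leq c\,(d\,\Log(m/d) + \Log(1/\delta))/m$.
\item[(c)] For each $\epsilon>0$ there is a finite $M(d,\epsilon)$, independent of $\Px$, bounding the size of any subset of $\C$ whose pairwise $\rho_{\Px}$-distances exceed $\epsilon$.
\end{enumerate}
\end{lemma}

Finally, we use the randomized exponential weights algorithm. Given $N$ experts and any sequence of $W$ binary outcomes, its expected number of mistakes exceeds that of the best expert by at most $\sqrt{(W/2)\ln N}$ \cite[Theorem 2.2]{CL06}.

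\section{Optimal Rates for Every Concept Class}
\label{sec:main}

Our main result is as follows.

\begin{theorem}
\label{thm:main}
For every class $\C$ with $|\C| \geq 3$, exactly one of the following holds.
\begin{enumerate}
\item[(i)] $L<\infty$. Then $1/2 \leq \sigma \leq 4\cdot 10^{L}$, and
\[
\lim_{\Delta\to0} \frac{\Ravg(\Delta)}{\Delta} = \sigma, \qquad
\limsup_{\Delta\to0} \frac{R(\Delta)}{\Delta} \leq 4\sigma .
\]
Moreover, $R(\Delta) \leq 8\cdot 10^{L}\Delta$ for all $\Delta \in (0,1]$.
\item[(ii)] $L=\infty$ and $d<\infty$. Then, for a universal constant $c$ and all $\Delta\in(0,1]$,
\[
\sqrt{\Delta}/64 \leq \Ravg(\Delta) \leq R(\Delta) \leq c\sqrt{d\Delta}.
\]
\item[(iii)] $d=\infty$. Then $\Ravg(\Delta) = R(\Delta) = 1/2$ for all $\Delta\in(0,1]$.
\end{enumerate}
The lower bounds hold even for algorithms that know $\Px$.
\end{theorem}

We first bound the reach. We then derive the upper bounds in case (i), and finish with the lower bounds.

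\subsection{Bounding the Displacement of the Target}

\begin{lemma}
\label{lem:reach}
If $L<\infty$, then $\lambda \leq 4\cdot 10^{L}$. If $L=\infty$, then $\lambda=\infty$.
\end{lemma}

Finiteness of $\lambda$ can also be deduced from the existence of large ``good'' sets in stable graphs, due to Malliaris and Shelah \cite{MS14}. That route gives a bound exponential in the dual Littlestone dimension, which can itself be exponential in $L$ (see \cite{HaL26}). We instead construct a long mistake sequence at random. Forcing mistakes with random examples is an idea used by Bun, Livni, and Moran \cite{BLM20} for a fixed target. Here the target moves after each mistake, by a distance small enough that many of the sequences built so far remain consistent with it.

\begin{proof}
The second claim follows from Lemma~\ref{lem:thresholds}, with unit masses on $x_1,\ldots,x_k$.

For the first, suppose that some $1$-chain under a finitely supported $\mu$ has endpoints at distance at least $4\cdot10^{L}$. Let $F$ be its set of terms, and write $\rho=\rho_{\mu}$. For every $g\in F$ and $r\in[1,10^{L}]$, there is $g'\in F$ with
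\begin{equation}
\label{eqn:neighbor}
2r \leq \rho(g,g') \leq 3r.
\end{equation}
To see this, note that one endpoint is at distance at least $2\cdot10^{L}$ from $g$. Follow the chain from $g$ toward that endpoint, and stop at the first concept whose distance from $g$ is at least $2r$. This distance is less than $2r+1 \leq 3r$.

Let $r_j = 10^{L+1-j}$. For $i=0,1,\ldots,L+1$, we construct a concept $g_i\in F$ and a finitely supported measure $w_i$ on the mistake sequences of length $i$ that are consistent with $g_i$. The measure $w_i$ will have total mass $4^{-i}$ and satisfy
\begin{equation}
\label{eqn:spread}
w_i(S : x_j \in B) \leq 4^{-j}\,\frac{\mu(B)}{r_j}
\qquad \text{for all } 1\leq j\leq i \text{ and } B\subseteq\X,
\end{equation}
where $x_j$ denotes the $j$th instance of $S$. For $i=0$, take any $g_0\in F$ and a unit mass on the empty sequence.

Suppose $g_i$ and $w_i$ are given, with $i\leq L$. Choose $g'$ satisfying \eqref{eqn:neighbor} for $g=g_i$ and $r=r_{i+1}$. A sequence consistent with $g_i$ fails to be consistent with $g'$ only if it contains a point at which these concepts differ. By \eqref{eqn:spread}, such sequences have mass at most
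\[
\sum_{j=1}^{i} 4^{-j}\,\frac{3r_{i+1}}{r_j}
= \frac{3}{10}\,4^{-i}\sum_{j=1}^{i}\left(\frac25\right)^{i-j}
\leq \frac12\,4^{-i}.
\]
So the sequences consistent with both concepts have mass at least $4^{-i}/2$. For each such $S$, the triangle inequality shows that $f_S$ is at distance at least $r_{i+1}$ from $g_i$ or from $g'$. We can therefore choose $g_{i+1}\in\{g_i,g'\}$ so that the set
\[
\{ S : S \text{ is consistent with } g_{i+1} \text{ and } \rho(f_S,g_{i+1}) \geq r_{i+1} \}
\]
has $w_i$-mass at least $4^{-i-1}$.

Restrict $w_i$ to this set, and scale it down to total mass exactly $4^{-i-1}$. Extend each $S$ by $(x,g_{i+1}(x))$, where $x$ is drawn from $\mu$ conditioned on $\{f_S\neq g_{i+1}\}$. Let $w_{i+1}$ be the resulting measure. It is supported on mistake sequences consistent with $g_{i+1}$. The bounds \eqref{eqn:spread} persist for $j\leq i$, since no prefix gained mass. Given $S$, the new point lies in $B$ with probability at most $\mu(B)/r_{i+1}$, which gives \eqref{eqn:spread} for $j=i+1$.

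Thus $w_{L+1}$ has positive mass, contradicting Lemma~\ref{lem:soa}.
\qed
\end{proof}

\subsection{Upper Bounds for Finite Littlestone Dimension}

Let $V(\Delta)$ be the supremum of $v_{\Px}(\pi)$ over all probability measures $\Px$ and all distributions $\pi$ on the terms of a finite $\Delta$-chain under $\Px$. We bound both errors in terms of $V(\Delta)$, and then relate $V(\Delta)$ to $\sigma$. For the per-round error, it suffices to minimize disagreements on the entire history.

\begin{lemma}
\label{lem:erm}
Suppose $d<\infty$, and let $D=\min\{\lambda\Delta,2V(\Delta)\}$. For $T\geq2$, let $\hat h_T\in\C$ minimize $\sum_{t<T}\ind[h(X_t)\neq Y_t]$. Then
\[
\P(\hat h_T(X_T)\neq Y_T) \leq 2D + c\sqrt{d/(T-1)} .
\]
In particular, $R(\Delta)\leq\min\{2\lambda\Delta,4V(\Delta)\}$.
\end{lemma}
\begin{proof}
The uniform distribution $\pi$ on $h_t$ and $h_T$ has $v_{\Px}(\pi)=\rho_{\Px}(h_t,h_T)/2$. Together with the definition of $\lambda$, this gives $\rho_{\Px}(h_t,h_T)\leq D$ for all $t<T$. Put $m=T-1$. By the triangle inequality and the choice of $\hat h_T$,
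\[
\rho_{\Px_m}(\hat h_T,h_T) \leq \frac{2}{m}\sum_{t=1}^{m}\ind[h_T(X_t)\neq Y_t].
\]
The right side has expectation at most $2D$, and Lemma~\ref{lem:vc}(a) completes the proof.
\qed
\end{proof}

For the exact constant, we approximate $\pi$ by a sample. The approximation must have small \emph{relative} error, so that the sample size does not depend on $\Delta$. Write $\eta_k=\sqrt{8/k}$.

\begin{lemma}
\label{lem:sample}
Let $\pi$ be a finitely supported distribution on $\C$, and let $k$ be odd. Draw $g_1,\ldots,g_k$ independently from $\pi$. Let $\hat\pi$ be their empirical distribution and $f$ their majority vote. Then, for every $\Px$,
\begin{align}
\E\, v_{\Px}(\hat\pi) &\geq (1-\eta_k)\,v_{\Px}(\pi), \label{eqn:sample-lower}\\
\E \int \rho_{\Px}(f,h)\,{\rm d}\pi(h) &\leq (1+\eta_k)\,v_{\Px}(\pi). \label{eqn:sample-upper}
\end{align}
\end{lemma}
\begin{proof}
Fix $x$, and let $y$ be a label whose probability at $x$ under $\pi$ is $q=q_{\pi}(x)\leq1/2$. Let $\hat q$ be the fraction of the $g_i$ with $g_i(x)=y$, and set $Z=2(\hat q-q)\ind[\hat q>1/2]$. The variance of $\hat q$ is at most $q/k$, and Markov's inequality gives $\P(\hat q>1/2)\leq2q$. By Cauchy--Schwarz,
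\[
\E Z \leq 2\sqrt{q/k}\,\sqrt{2q} = \eta_k q .
\]
Furthermore,
\begin{align*}
q_{\hat\pi}(x) &= \hat q-(2\hat q-1)\ind[\hat q>1/2] \geq \hat q-Z,\\
\pi(h : h(x)\neq f(x)) &= q+(1-2q)\ind[\hat q>1/2] \leq q+Z.
\end{align*}
Take expectations and integrate over $x$.
\qed
\end{proof}

The next algorithm competes with all majority votes of $k$ concepts, over blocks of $W$ rounds. Its subroutine is the expert construction of Ben-David, P\'al, and Shalev-Shwartz \cite{BPS09}. Rounds are numbered from the start of the current block.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
Algorithm: ${\rm BlockMajority}(k,W)$\\
0. For each successive block of $W$ rounds\\
1. \quad Start ${\rm Expert}(I)$ for every $I\subseteq\{1,\ldots,W\}$ with $|I|\leq L$\\
2. \quad Form the majority vote of every $k$-tuple of these experts\\
3. \quad Predict using a fresh run of exponential weights over these votes
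\medskip

Subroutine: ${\rm Expert}(I)$\\
0. Let $S$ be the empty sequence\\
1. For $t=1,\ldots,W$\\
2. \quad If $t\notin I$, predict $f_S(X_t)$\\
3. \quad Else predict $y=1-f_S(X_t)$, and append $(X_t,y)$ to $S$
\end{minipage}}
\end{center}

\begin{lemma}
\label{lem:block}
If $L<\infty$, then $\Ravg(\Delta)\leq V(\Delta)$.
\end{lemma}
\begin{proof}
Fix a block. For any $g\in\C$ and any instances, some ${\rm Expert}(I)$ predicts $g(X_t)$ throughout the block. Indeed, build $I$ by including $t$ exactly when the current $f_S$ disagrees with $g$ at $X_t$. Then $S$ is always a mistake sequence consistent with $g$, so $|I|\leq L$. Hence every majority vote of $k$ concepts is reproduced by one of the at most $(W+1)^{kL}$ votes in Step 2.

Let $\pi$ be the empirical distribution of the $W$ targets in the block. By \eqref{eqn:sample-upper}, there is a majority vote $f$ of $k$ concepts, not depending on the instances, whose expected fraction of mistakes in the block is at most $(1+\eta_k)V(\Delta)$. The algorithm's expected fraction of mistakes is therefore at most
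\[
(1+\eta_k)V(\Delta)+\sqrt{\frac{kL\ln(W+1)}{2W}} .
\]
This holds in every block, so it bounds $\Ravg(\Delta)$. Let $W\to\infty$, and then $k\to\infty$.
\qed
\end{proof}

The chains defining $V(\Delta)$ can be arbitrarily long, and may change the label of every instance. The next lemma replaces them with connected sets of bounded size, whose members must agree somewhere once $\Delta$ is small.

\begin{lemma}
\label{lem:shorten}
If $L<\infty$, then $\limsup_{\Delta\to0}V(\Delta)/\Delta\leq\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reach}, $\lambda$ is finite. Fix an odd $k>8$ and $\epsilon\in(0,1)$, and let $M=M(d,\epsilon/(k\lambda))$ be as in Lemma~\ref{lem:vc}(c). Suppose $\Delta<1/((M+k)\lambda)$.

Let $H$ be the set of terms of a finite $\Delta$-chain under a distribution $\Px$, and let $\pi$ be a distribution on $H$. By \eqref{eqn:sample-lower}, there are $g_1,\ldots,g_k\in H$ whose empirical distribution has $v_{\Px}(\hat\pi)\geq(1-\eta_k)v_{\Px}(\pi)$. Define
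\[
A=\DIS(\{g_1,\ldots,g_k\}), \qquad \mu(B)=\Px(B\cap A)/\Delta .
\]
Each $g_i$ is within $\rho_{\Px}$-distance $\lambda\Delta$ of $g_1$, so $\mu(\X)\leq k\lambda$. The set $H$ is $1$-connected under $\mu$. Since $q_{\hat\pi}$ vanishes outside $A$, we also have $v_{\Px}(\hat\pi)=\Delta\, v_{\mu}(\hat\pi)$.

Let $N$ be a maximal subset of $H$ whose pairwise $\rho_{\mu}$-distances exceed $\epsilon$. Applying Lemma~\ref{lem:vc}(c) to $\mu/\mu(\X)$ gives $|N|\leq M$; if $\mu=0$, then $|N|=1$. Put $F=N\cup\{g_1,\ldots,g_k\}$. Given two members of $F$, join them by a $1$-chain in $H$, and replace each interior term by a member of $N$ within distance $\epsilon$. This shows that $F$ is $(1+2\epsilon)$-connected under $\mu$. Moreover,
\[
\Px(\DIS(F)) \leq \sum_{g\in F}\rho_{\Px}(g,g_1) \leq (M+k)\lambda\Delta<1,
\]
so $\DIS(F)\neq\X$.

The definition of $\sigma$ thus applies to $F$, $\mu/(1+2\epsilon)$, and $\hat\pi$. It gives $v_{\mu}(\hat\pi)\leq(1+2\epsilon)\sigma$. Since $\Px$, $H$, and $\pi$ were arbitrary,
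\[
\frac{V(\Delta)}{\Delta}\leq\frac{1+2\epsilon}{1-\eta_k}\,\sigma
\]
for all sufficiently small $\Delta$. Take the limit superior, and then let $\epsilon\to0$ and $k\to\infty$.
\qed
\end{proof}

\subsection{Matching Lower Bounds}

Both constructions below choose the targets at random, independently of the instances. We return to a nonrandom sequence by Fatou's lemma, as in \cite[Theorem 2]{HKY15}. Namely, if $a_T(\mathbf h)\in[0,1]$ is an algorithm's expected fraction of mistakes in the first $T$ rounds against $\mathbf h$, then $\E\limsup_T a_T(\mathbf h)\geq\limsup_T\E\, a_T(\mathbf h)$. Some realization of $\mathbf h$ therefore has long-run error at least the right side.

\begin{lemma}
\label{lem:hidden}
Let $F\subseteq\C$ be finite, and suppose any two of its members are joined by a $\Delta$-chain in $F$ under $\Px$ with at most $n$ steps. Let $p=\Px(\DIS(F))$, and let $\pi$ be a distribution on $F$. For every integer $W>n$ and every algorithm, there is a $\Delta$-chain under $\Px$ on which the long-run error is at least
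\[
(1-n/W)(1-Wp)\,v_{\Px}(\pi).
\]
\end{lemma}
\begin{proof}
Draw $G_0,G_1,\ldots$ independently from $\pi$, and divide time into blocks of length $W$. In the first $n$ rounds of block $b$, the target moves from $G_{b-1}$ to $G_b$ along a $\Delta$-chain in $F$. It stays at $G_b$ for the rest of the block.

Fix a round $t$ among the last $W-n$ of block $b$. Let $E$ be the event that no earlier instance in this block lies in $\DIS(F)$, so that $\P(E)\geq1-Wp$. Let $U$ consist of $X_1,\ldots,X_t$, the concepts $G_0,\ldots,G_{b-1}$, and the algorithm's internal randomness. Then $U$ is independent of $G_b$ and determines whether $E$ occurs. On $E$, it also determines all labels before round $t$, and hence $\hat Y_t$. Since $Y_t=G_b(X_t)$,
\[
\P(\hat Y_t\neq Y_t\mid U)\geq\ind[E]\,q_{\pi}(X_t).
\]
As $X_t$ is independent of $E$, we get $\P(\hat Y_t\neq Y_t)\geq(1-Wp)v_{\Px}(\pi)$. Average over rounds and apply Fatou's lemma.
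\qed
\end{proof}

\begin{lemma}
\label{lem:shatter}
Let $m,s$ be positive integers with $ms<d$, and let $0<a\leq\min\{\Delta,1/m\}$. Then
\[
\Ravg(\Delta)\geq\frac{ma}{2}\left(1-\frac{ma}{s}\right).
\]
\end{lemma}
\begin{proof}
Split a shattered set of size $ms+1$ into a point $x_0$ and $m$ groups of size $s$. Give each point in a group probability $a/s$, and put the remaining mass on $x_0$. Every target labels $x_0$ by $0$. The other labels are independent fair bits in round $1$. In each later round we redraw the labels of one group, taking the groups in cyclic order. Each labeling is realized in $\C$, and consecutive targets are within distance $a\leq\Delta$.

Fix a round $t$ and a point $x$ in a group. The current label of $x$ was drawn in a round $t'>t-m$. With probability at least $1-ma/s$, none of $X_{t'},\ldots,X_{t-1}$ equals $x$. Given this event and $X_t=x$, the label $Y_t$ is a fair bit independent of $\hat Y_t$. Summing over the $ms$ choices of $x$ gives the stated bound in every round, and Fatou's lemma applies.
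\qed
\end{proof}

We can now combine the lemmas.

\begin{proof}[of Theorem~\ref{thm:main}]
(i) The bounds on $\sigma$ follow from Section~\ref{sec:definitions} and Lemma~\ref{lem:reach}. The upper bounds on $R$ follow from Lemmas~\ref{lem:reach}, \ref{lem:erm}, and \ref{lem:shorten}. Lemmas~\ref{lem:block} and \ref{lem:shorten} give $\limsup_{\Delta\to0}\Ravg(\Delta)/\Delta\leq\sigma$.

For the reverse inequality, fix $F,\mu,\pi$ as in the definition of $\sigma$, and a point $x_0\notin\DIS(F)$. For small $\Delta$, let $\Px$ be $\Delta\mu$ plus a mass of $1-\Delta\mu(\X)$ at $x_0$. Lemma~\ref{lem:hidden} applies with $n=|F|$, $p\leq\Delta\mu(\X)$, and $v_{\Px}(\pi)=\Delta v_{\mu}(\pi)$. For $W=\lceil\Delta^{-1/2}\rceil$, both $n/W$ and $Wp$ tend to $0$. Hence $\liminf_{\Delta\to0}\Ravg(\Delta)/\Delta\geq v_{\mu}(\pi)$, and we take the supremum over $F,\mu,\pi$.

(ii) The upper bound is Lemma~\ref{lem:long}. For $\Delta\leq1/4$, let $k=\lfloor1/(2\sqrt\Delta)\rfloor\geq1/(4\sqrt\Delta)$, and take the points and concepts of Lemma~\ref{lem:thresholds}. Give each of $x_1,\ldots,x_k$ probability $\Delta$, and put the remaining mass on $x_0$. Apply Lemma~\ref{lem:hidden} with $F=\{g_0,\ldots,g_k\}$, $n=k$, $W=2k$, and $\pi$ uniform on $\{g_0,g_k\}$. Here $Wp=2k^2\Delta\leq1/2$ and $v_{\Px}(\pi)=k\Delta/2$, so
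\[
\Ravg(\Delta)\geq k\Delta/8\geq\sqrt\Delta/32 .
\]
For $\Delta>1/4$, monotonicity gives $\Ravg(\Delta)\geq1/64$.

(iii) Apply Lemma~\ref{lem:shatter} with $m=\lceil1/\Delta\rceil$ and $a=1/m$, and let $s\to\infty$.

In each construction $\Px$ is chosen before the algorithm, so the lower bounds remain valid when $\Px$ is known.
\qed
\end{proof}

\paragraph{Remark:} Case (ii) determines the dependence on $\Delta$, but leaves a factor of order $\sqrt d$ in the constant. Neither side can be improved, beyond a constant factor, as a function of $d$ alone. The upper bound is attained by ${\rm BASIC}_d$. For the lower bound, take thresholds on $[0,1]$ together with $d-1$ further points that may be labeled arbitrarily. This class has VC dimension $d$. Tracking its two parts separately, by Lemmas~\ref{lem:long} and \ref{lem:erm}, gives $R(\Delta)=O(\sqrt\Delta+d\Delta)$. We do not know an analogue of $\sigma$ for case (ii).

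\subsection{Examples}

The exponential dependence on $L$ is necessary. The $2^{L}$ thresholds $x\mapsto\ind[x\leq j]$, for $x,j\in\{0,\ldots,2^{L}-1\}$, have Littlestone dimension $L$. Counting measure, with $\pi$ uniform on the two extreme thresholds, gives $\sigma\geq(2^{L}-1)/2$. For many familiar classes, however, the constant is small, and the linear rate holds over the whole range of $\Delta$.

\begin{corollary}
\label{cor:closed}
Identify each concept with the set it labels $1$. Suppose $\C$ is contained in a family that is closed under intersection and has no strictly decreasing sequence of more than $k+1$ sets. Then $L<\infty$ and $\sigma\leq k$, and for all $\Delta\in(0,1]$,
\[
\tfrac14\min\{(d-1)\Delta,\tfrac12\}\leq\Ravg(\Delta)\leq R(\Delta)\leq4k\Delta .
\]
\end{corollary}
\begin{proof}
Let $F$ be finite and $1$-connected under $\mu$, and let $g\in F$. Take a $1$-chain $g=g_0,g_1,\ldots,g_n$ in $F$ that visits every member of $F$. The sets $g_0\cap\cdots\cap g_i$ decrease strictly at most $k$ times. The part removed at step $i$ lies in $g_{i-1}\setminus g_i$, so has mass at most $1$. Thus every $g\in F$ is within distance $k$ of $\bigcap F$.

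This gives $\sigma\leq k$ and $\lambda\leq2k$. Lemma~\ref{lem:reach} now implies $L<\infty$, and Lemma~\ref{lem:erm} gives the upper bound. The lower bound is trivial for $d=1$. For $d\geq2$, it is Lemma~\ref{lem:shatter} with $s=1$, $m=d-1$, and $a=\min\{\Delta,1/(2m)\}$.
\qed
\end{proof}

The corollary applies with $d=k=n$ to monotone conjunctions on $n$ variables, and to the subsets of size at most $n$ of an infinite space. It also applies, after exchanging the labels, to parities on $n$ variables, whose zero sets are linear subspaces. For $n\geq2$, each of these classes therefore has optimal error $\Theta(\min\{n\Delta,1\})$, with universal constants.

In two of these examples $\sigma$ is easy to compute. For subsets of size at most $n$, let $F$ consist of those contained in a fixed set of $2n$ points. Use counting measure on these points, and let $\pi$ be uniform on the $n$-subsets. Then $v_{\mu}(\pi)=n$, so $\Ravg(\Delta)\sim n\Delta$.

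For parities, the differences between members of a $1$-connected set $F$ are spanned by at most $n$ parities, each equal to $1$ on a set of mass at most $1$. Hence $\mu(\DIS(F))\leq n$ and $\sigma\leq n/2$. Equality is attained by unit masses on the standard basis, with $\pi$ uniform on all parities, which agree at the origin. Thus $\Ravg(\Delta)\sim n\Delta/2$.

\section{Further Characterizations of Littlestone Classes}

\subsection{Learning from Unordered Data}

The algorithm of Lemma~\ref{lem:erm} does not know $\Delta$, and gives old and new examples equal weight. Call an algorithm \emph{symmetric} if it uses the past examples only through their multiset. Let $R_{\rm sym}$ be defined as $R$, with the infimum restricted to symmetric algorithms.

\begin{theorem}
\label{thm:symmetric}
If $L<\infty$, then $R_{\rm sym}(\Delta)\leq(4+o(1))R(\Delta)$ as $\Delta\to0$. If $L=\infty$, then $R_{\rm sym}(\Delta)=1/2$ for all $\Delta\in(0,1]$.
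\end{theorem}
\begin{proof}
If $L<\infty$, Lemmas~\ref{lem:erm} and \ref{lem:shorten} give $R_{\rm sym}(\Delta)\leq(4\sigma+o(1))\Delta$, while Theorem~\ref{thm:main} gives $R(\Delta)\geq(\sigma-o(1))\Delta$.

If $L=\infty$, apply Lemma~\ref{lem:thresholds} with $k=\lceil1/\Delta\rceil$, and let $\Px$ be uniform on $x_1,\ldots,x_k$. Fix $T\geq k+2$ and consider two $\Delta$-chains. The first is $h_t=g_{\min\{t-1,k\}}$. The second lists $h_{T-1},\ldots,h_1$ and then remains at $g_0$. The multiset of the first $T-1$ examples has the same law under both chains. However, $Y_T=1$ under the first and $Y_T=0$ under the second. The two error probabilities of a symmetric algorithm at time $T$ therefore sum to $1$.
\qed
\end{proof}

\subsection{Retraining on Predicted Labels}

Drift can also be caused by the learner. Starting from $\hat h_0\in\C$, suppose generation $t$ draws $m$ fresh instances from $\Px$, labels them by $\hat h_{t-1}$, and selects any $\hat h_t\in\C$ consistent with this sample. The loss of the original model in processes of this kind is known as model collapse \cite{SSZ24}. Chazelle and Wang \cite{CW17} study how growing sample sizes prevent such a loss for Bayesian learners. For arbitrary consistent learners, the Littlestone dimension decides whether accuracy survives for a number of generations exponential in $m$.

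\begin{theorem}
\label{thm:retrain}
If $L<\infty$, then for every $\Px$, $\hat h_0$, selection rule, and $T$, with probability at least $1-\delta$,
\[
\max_{t\leq T}\rho_{\Px}(\hat h_t,\hat h_0)\leq c\lambda\,\frac{d\,\Log(m/d)+\Log(T/\delta)}{m},
\]
where $c$ is a universal constant. If $L=\infty$, then for every $m$ there are $\Px$, $\hat h_0$, and a selection rule for which $\rho_{\Px}(\hat h_{8m},\hat h_0)\geq1/2$ with probability at least $1-e^{-2m}$.
\end{theorem}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:vc}(b) to each generation, conditionally on the past and with failure probability $\delta/T$. With probability at least $1-\delta$, the sequence $\hat h_0,\ldots,\hat h_T$ is a $\Delta$-chain for $\Delta=c\,(d\,\Log(m/d)+\Log(T/\delta))/m$. Its terms are then within $\lambda\Delta$ of one another.

For the second, apply Lemma~\ref{lem:thresholds} with $k=2m$. Let $\Px$ be uniform on $x_1,\ldots,x_k$, let $\hat h_0=g_k$, and always select the consistent $g_j$ of least index. The index never increases. If it is currently $j\geq1$, it decreases whenever the sample misses $x_j$, which has probability $(1-1/k)^m\geq1/2$. So the probability of fewer than $m$ decreases in $8m$ generations is at most $\P({\rm Binomial}(8m,1/2)<m)$. By Hoeffding's inequality, this is at most $e^{-9m/4}$. After $m$ decreases, the distance from $g_k$ is at least $1/2$.
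\qed
\end{proof}

\section{Intermediate Rates under a Fixed Distribution}

In Theorem~\ref{thm:main}, the worst distribution may depend on $\Delta$. Let $R_{\Px}$ and $\Ravg_{\Px}$ denote the optimal errors when a single distribution $\Px$ is used for all $\Delta$. These quantities do not obey the trichotomy.

\begin{theorem}
\label{thm:fixed}
For every $\alpha\in(1/2,1)$, there are a class of finite VC dimension and a distribution $\Px$ such that $R_{\Px}(\Delta)$ and $\Ravg_{\Px}(\Delta)$ are both $\Theta(\Delta^{\alpha})$ as $\Delta\to0$.
\end{theorem}
\begin{proof}
Let $\theta=1/\alpha-1\in(0,1)$. By Assouad's embedding theorem \cite{Ass83}, there are an integer $N$, constants $a,b>0$, and a map $\gamma:[0,1]\to[0,1]^N$ with
\[
a|s-s'|^{\theta}\leq\frac1N\|\gamma(s)-\gamma(s')\|_1\leq b|s-s'|^{\theta}
\qquad\text{for all } s,s'.
\]
Let $\Px$ be uniform on $\{1,\ldots,N\}\times[0,1]$, and let $\C$ consist of the concepts $g_s(i,u)=\ind[u\leq\gamma_i(s)]$. Its VC dimension is at most $N$, and $\rho_{\Px}(g_s,g_{s'})$ is the middle expression above. As $s$ ranges over an interval of length $\ell$, each $\gamma_i(s)$ stays in a closed interval $J_i$ of length at most $Nb\ell^{\theta}$. The corresponding concepts agree outside $\bigcup_i(\{i\}\times J_i)$, a set of probability at most $Nb\ell^{\theta}$.

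For the upper bound, predict $1$ at $(i,u)$ exactly when one of the last $m$ examples is a positive example $(i,u')$ with $u'\geq u$. The parameters of the current target and the previous $m$ targets lie in an interval of length $\ell\leq m(\Delta/a)^{1/\theta}$. Define the $J_i$ for this interval. The rule is correct if $u$ lies above $J_i$. If $u$ lies below $J_i$, the rule errs only when $(i,u)$ is the largest of these $m+1$ instances in $\{i\}\times[0,\min J_i)$. By exchangeability, this has probability at most $1/(m+1)$ for each $i$. Hence
\[
R_{\Px}(\Delta)\leq\frac{Nb}{a}\,m^{\theta}\Delta+\frac{N}{m+1}.
\]
Since $1-\alpha\theta=\alpha$, this is $O(\Delta^{\alpha})$ for $m=\lceil\Delta^{-\alpha}\rceil$.

For the lower bound, put $\tau=(\Delta/b)^{1/\theta}$ and $n=\lfloor(4N\Delta)^{-\alpha}\rfloor$. Since $1/\theta>\alpha$, we have $n\geq1$ and $n\tau\leq1$ for small $\Delta$. Apply Lemma~\ref{lem:hidden} to $F=\{g_0,g_{\tau},\ldots,g_{n\tau}\}$, with $W=2n$ and $\pi$ uniform on $\{g_0,g_{n\tau}\}$. Here $p\leq Nn^{\theta}\Delta$, so $Wp\leq2Nn^{1/\alpha}\Delta\leq1/2$. Also $v_{\Px}(\pi)\geq an^{\theta}\Delta/(2b)$. Therefore $\Ravg_{\Px}(\Delta)\geq an^{\theta}\Delta/(8b)=\Omega(\Delta^{\alpha})$.
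\qed
\end{proof}

\end{document}
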